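\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\mathrm{fl}_u}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\dist}{\operatorname{dist}}

\title[Composing forward stable algorithms]{Necessary and sufficient conditions for composing forward stable algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the functions $g$ and $h$ for which every composition of forward stable algorithms for $g$ and $h$ is forward stable for $g\circ h$. We assume that such algorithms exist and that the intermediate dimension is polynomially bounded, and we regard an algorithm as an arbitrary family of maps between floating-point vectors. If the condition number of $h$ has moderate growth, the criterion is a single inequality between condition numbers. For amenable functions it reduces to the compatibility condition of Beltr\'an, Noferini and Vannieuwenhoven, which is therefore necessary as well as sufficient. The criteria remain exact for Blum--Shub--Smale machines when $g$ and $h$ are effectively semialgebraic.
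\end{abstract}
\maketitle

\section{Introduction}

Numerical software is assembled from routines that were analyzed one at a time. Often, all that is known about a routine is that it is \emph{forward stable}: its relative error is at most a modest multiple of $\tk u$, where $u$ is the unit roundoff and $\tk=1+\kappa$ is one plus the condition number of the problem.

This guarantee need not survive composition. A familiar example is $\log(1+x)$ for tiny $x$. The sum and the logarithm can both be computed stably, but the second step is far worse conditioned than the whole problem, and all digits may be lost. Failures also occur without any such mismatch. The polynomial $g(y)=1+y_2(y_1-1)^2$ has a forward stable algorithm on $(0,\infty)^2$ that becomes unstable when it is preceded by a suitable forward stable algorithm for the \emph{identity} (Section~\ref{sec:examples}).

Call $(g,h)$ \emph{composable} if every composition of forward stable algorithms for $g$ and $h$ is forward stable for $f=g\circ h$. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} proved that this holds if both functions are \emph{amenable}, which is a regularity property, and \emph{compatible}, which means that
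\[
\tk(g,h(x))\,\tk(h,x)\lesssim\tk(f,x).
\]
Here $\lesssim$ hides a polynomial in the dimensions. Their theorem leaves two questions open. \emph{Which of its hypotheses are necessary? Which pairs are composable?}

To answer them we introduce a \emph{resolved condition number} $\rho_\lambda(g,y)$. It measures the response of $g$ to finite perturbations of $y$, and it ignores features that are $\lambda$ times smaller than the perturbation.

\begin{theorem}[Informal version of Theorems \ref{th:cells} and \ref{th:main} and Corollaries \ref{cor:amenable} and \ref{cor:poly}]
Assume that $g$ and $h$ have forward stable algorithms and that the intermediate dimension is polynomially bounded.
\begin{itemize}
\item With no further hypothesis, composability is equivalent to an explicit condition on the values and condition numbers of the functions on the rounding cells.
\item The pair is composable if
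\[
\rho_\lambda(g,h(x))\,\tk(h,x)\lesssim\tk(f,x)
\]
whenever $\lambda$ is a polynomial multiple of $\tk(h,x)$. The converse holds if $h$ has \emph{moderate growth}, which is one of the two requirements for amenability.
\item Let $h$ have moderate growth. If $g$ is amenable, the pair is composable if and only if it is compatible. If $g$ is a polynomial map of polynomially bounded degree, the pair is composable if and only if it is compatible and $g$ is amenable at the points $h(x)$ with $\kappa(f,x)<\infty$.
\end{itemize}
\end{theorem}

\subsection{Which algorithms?}
Stability depends only on what an algorithm returns. We therefore identify an algorithm with its input--output maps, and we do not require a single program to generate all of them. Our sufficient conditions apply in particular to the Blum--Shub--Smale (BSS) machines used in \cite{BNV}.

For the necessary conditions, one may ask that the two algorithms with an unstable composition be BSS machines as well. Theorem~\ref{th:bss} achieves this for effectively semialgebraic functions. It also does so for amenable functions when $\kappa(g,h(x))$ is bounded below by the reciprocal of a polynomial, and it shows that some restriction of this kind is unavoidable.

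In either model, necessity means that \emph{some} stable algorithms compose unstably. A particular composition may still be stable for other reasons.

\subsection{Outline and contributions}
Section~\ref{sec:earlier} discusses earlier work. Section~\ref{sec:cond} defines the resolved condition number, and Section~\ref{sec:stab} describes how a stable algorithm may be altered without losing stability. The two characterizations are proved in Section~\ref{sec:main}. Section~\ref{sec:classes} specializes them to several classes of functions and to BSS machines. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:concl} concludes. Technical proofs are deferred to the appendices.

\section{The amenability approach}\label{sec:earlier}

Bornemann \cite{Bornemann} related the backward stability of $g\circ h$ to the condition number of $h^{-1}$, to first order in $u$. More recent work makes backward error bounds compositional by strengthening the notion of stability \cite{Bean,ZH}.

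For forward stability, the closest result is the composition theorem \cite[Theorem~5.8]{BNV} quoted above. (We use the numbering of the arXiv version.) We take from that paper its framework and the notions of amenability and compatibility. Beltr\'an \cite{Beltran} later gave tests for both notions for univariate analytic functions. The theorem has two limitations.
\begin{itemize}
\item It goes in one direction. Incompatibility is identified in \cite{BNV} as a likely source of instability, and it underlies the instability proofs for particular methods in \cite{NT,BBV}. We know of no general converse.
\item It requires both functions to be amenable. This excludes branch points as mild as that of $1+\sqrt{x-1}$; see \cite[Section~4]{Beltran}.
\end{itemize}
The proof in \cite{BNV} does not in fact use the amenability of $h$, so the removal of that hypothesis alone is implicit there. What is new here is the exact replacement for the hypotheses on $g$, together with the converse statements.

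\section{The condition number at finite resolution}\label{sec:cond}

We use the coordinatewise relative error metric \cite{Pryce,BNV}. If $x,y\in\R^d$ have the same sign pattern in $\{-1,0,1\}^d$, then
\[
\dist(x,y)=\Bigl(\sum_{x_i\ne0}\log^2(x_i/y_i)\Bigr)^{1/2},
\]
and otherwise $\dist(x,y)=\infty$. The vectors with a given sign pattern form a \emph{sign component}. The \emph{logarithmic coordinates} $\log|x_i|$, for $x_i\neq0$, identify it isometrically with a Euclidean space. Closed balls are written $B(x,r)$, and all topological terms refer to this metric.

Rice's condition number \cite{Rice} of a function $\varphi$ with domain $X$ is
\[
\kappa(\varphi,x)=\limsup_{X\ni x'\to x}\frac{\dist(\varphi(x'),\varphi(x))}{\dist(x',x)},
\]
with value $0$ at isolated points. We put $\tk=1+\kappa$ and use three standard facts; see \cite[Lemmas~3.2 and~3.4, Proposition~3.5]{BNV}.
\begin{itemize}
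\item[(K1)] $\tk(g\circ h,x)\le\tk(g,h(x))\tk(h,x)$.
\item[(K2)] If $\kappa(\varphi,\cdot)\le L$ on a ball contained in $X$, then $\varphi$ is $L$-Lipschitz on that ball.
\item[(K3)] If $\varphi$ maps a ball around $x$ into one sign component and is differentiable at $x$, then $\kappa(\varphi,x)$ is the spectral norm of its Jacobian in logarithmic coordinates.
\end{itemize}
Since the zero vector is an isolated point, we also have
\begin{equation}\label{eq:zero}
0<\kappa(\varphi,x)<\infty\ \Longrightarrow\ \varphi(x)\ne0.
\end{equation}

A \emph{scalable function} $\varphi$ is a finite or infinite sequence of functions $\varphi_k$, each from a subset $X_k$ of a real coordinate space to another such space. The larger of the two dimensions is denoted by $M^\varphi$. We usually suppress the index $k$. Polynomials that serve as bounds have nonnegative integer coefficients and are at least $8$ on the positive integers.

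\begin{definition}[Amenability \cite{BNV}]
For $x\in X_k$ and $A\ge1$, let $B_x$ be the ball of radius $1/(A\tk(\varphi,x))$ around $x$. Consider the conditions
\begin{itemize}
\item[(A.1)] $B_x\subseteq X_k$;
\item[(A.2)] $\tk(\varphi,x')\le A\tk(\varphi,x)$ for all $x'\in B_x\cap X_k$.
\end{itemize}
If both hold, $\varphi$ is \emph{amenable at $x$} with constant $A$. It is \emph{amenable} if both hold for all $k$ and $x$, with $A$ a polynomial in $M^\varphi$. It has \emph{moderate growth} if the same is true of {\rm(A.2)} alone.
\end{definition}

\begin{definition}[Resolved condition number]\label{def:rho}
Let $g$ have domain $T\subseteq\R^n$, let $y\in T$, and let $\lambda\ge1$. A number $K\ge1$ is \emph{feasible} if, for every $0<r\le1/K$ and every $z\in B(y,r)$, there is $w\in T$ with
\begin{equation}\label{eq:feasible}
\dist(w,z)\le r/\lambda,\qquad \tk(g,w)\le\lambda K,\qquad \dist(g(w),g(y))\le Kr.
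\end{equation}
The infimum of the feasible numbers is $\rho_\lambda(g,y)\in[1,\infty]$.
\end{definition}

Every $K>\rho_\lambda(g,y)$ is feasible. The definition asks nothing of $g$ at $z$ itself, which may be ill-posed or lie outside $T$.

\section{Numerical stability of algorithms}\label{sec:stab}

\subsection{Rounding cells}
Let $u=2^{-t}$, where $t\ge3$ is an integer. Let $\F_u$ be the set of binary floating-point numbers with $t$ digits and unbounded exponent, and let $\fl$ be rounding to nearest, applied coordinatewise. Elements of $\F_u^d$ are called \emph{floats}. The \emph{cell} of $x\in\R^d$ is
\[
C_u(x)=\{x':\fl(x')=\fl(x)\}.
\]
Rounding has relative error at most $u$, and a nonzero $q\in\F_u$ differs from both of its neighbors by at least $u|q|$. This gives two facts.
\begin{itemize}
\item[(F1)] $\dist(x,\fl(x))\le2\sqrt d\,u$, so cells have diameter at most $4\sqrt d\,u$.
\item[(F2)] $B(q,u/4)\subseteq C_u(q)$ for every float $q$.
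\end{itemize}

\subsection{Forward stability}
An \emph{algorithm} $\hat\varphi$ assigns to each $k$, each $u$ and each input float either an output float or the symbol $\bot$, which stands for no output. On real inputs we put $\hat\varphi^u(x)=\hat\varphi^u(\fl(x))$. An algorithm obtained by running a BSS machine \cite{BSS} in floating-point arithmetic, as in \cite{BNV,MS}, is called a \emph{machine}.

\begin{definition}[Forward stability \cite{BNV}]
The algorithm $\hat\varphi$ is \emph{forward stable} for $\varphi$, with stability polynomial $a=a(M^\varphi)$, if for all $k$, all $x\in X_k$ and all $u$ with $a\tk(\varphi,x)u\le1$ it produces an output and
\[
\dist(\hat\varphi^u(x),\varphi(x))\le a\tk(\varphi,x)u.
\]
\end{definition}

Two points $x,x'\in X_k$ of one cell receive the same output. If $a\tk u\le1$ at both, it follows that
\begin{equation}\label{eq:two}
\dist(\varphi(x),\varphi(x'))\le a\bigl(\tk(\varphi,x)+\tk(\varphi,x')\bigr)u.
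\end{equation}

\subsection{Altering a stable algorithm}
The freedom that a stable algorithm has on a cell is governed by the best conditioned points of that cell.

\begin{definition}[Admissible output]
Fix $k$, $u$, a float $q$ and $A\ge1$. Let $\mu$ be the infimum of $\tk(\varphi,\cdot)$ on $X_k\cap C_u(q)$.
\begin{itemize}
\item The symbol $\bot$ is \emph{$A$-admissible} for $\varphi$ at $q$ if no $x\in X_k\cap C_u(q)$ satisfies $A\tk(\varphi,x)u\le1$.
\item A float $z$ is \emph{$A$-admissible} for $\varphi$ at $q$ if some $x'\in X_k\cap C_u(q)$ satisfies $\tk(\varphi,x')\le2\mu<\infty$ and $\dist(z,\varphi(x'))\le A\tk(\varphi,x')u$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:patch}
Let $\hat\varphi$ be forward stable with polynomial $a_0$, and let $a$ be another polynomial in $M^\varphi$. If any set of outputs of $\hat\varphi$ is replaced by $a$-admissible ones, the new algorithm is forward stable with polynomial $2a+3a_0$.
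\end{lemma}
\begin{proof}
Let $x\in X_k$ lie in an altered cell, with $(2a+3a_0)\tk(\varphi,x)u\le1$. The new output cannot be $\bot$. It is thus a float $z$, and the associated point $x'$ has $\tk(\varphi,x')\le2\tk(\varphi,x)$. Inequality \eqref{eq:two} applies to the original algorithm and gives
\[
\dist(z,\varphi(x))\le\dist(z,\varphi(x'))+\dist(\varphi(x'),\varphi(x))\le(2a+3a_0)\tk(\varphi,x)u.\qedhere
\]
\end{proof}

\section{Characterization of composable problems}\label{sec:main}

From now on, a \emph{pair} $(g,h)$ consists of scalable functions
\[
S_k\subseteq\R^{m}\ \xrightarrow{\ h\ }\ T_k\subseteq\R^{n}\ \xrightarrow{\ g\ }\ \R^{p},\qquad f=g\circ h,
\]
where $m,n,p$ depend on $k$. We make two standing assumptions. First, $n$ is bounded by a polynomial in $M^f=\max(m,p)$, as in \cite{BNV}. Second, $g$ and $h$ each have a forward stable algorithm; otherwise there is nothing to compose.

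The pair is \emph{composable} if $\hat g^u\circ\hat h^u$ is forward stable for $f$ whenever $\hat g$ and $\hat h$ are forward stable for $g$ and $h$. It is \emph{compatible} if there is a polynomial $c$ such that
\begin{equation}\tag{C}\label{eq:C}
\tk(g,h(x))\,\tk(h,x)\le c(M^f)\,\tk(f,x)\qquad\text{for all $k$ and $x\in S_k$}.
\end{equation}

We omit the arguments of polynomials. The polynomials $a,a_1,a_h,s$ are evaluated at $M^h$, the polynomial $a_g$ at $M^g$, and $b,b_j,c$ at $M^f$. By the first standing assumption, every polynomial in $m,n,p$ is bounded by a polynomial in $M^f$.

\subsection{The cell criterion}
The first characterization requires no regularity of $g$ or $h$.

\begin{theorem}\label{th:cells}
A pair is composable if and only if for every polynomial $a$ there is a polynomial $b$ with the following property. Let $x\in S_k$, put $\Theta=b\,\tk(f,x)$, and let $\Theta u\le1$. Then there is $x'\in S_k\cap C_u(x)$ such that
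\begin{itemize}
\item[(P.1)] $r:=a\,\tk(h,x')u\le1$;
\item[(P.2)] the cell of every float $z\in B(h(x'),r)$ contains a point $w\in T_k$ with $\tk(g,w)\le\Theta$ and $\dist(g(w),f(x))\le\Theta u$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\hat g$ and $\hat h$ have stability polynomials $a_g$ and $a_h$. Apply the condition with $a=a_h$, and suppose that $(1+a_g)\Theta u\le1$. By (P.1), the output $z=\hat h^u(x)=\hat h^u(x')$ exists and lies in $B(h(x'),r)$. Take $w$ from (P.2). Since $a_g\tk(g,w)u\le1$, the output $\hat g^u(z)=\hat g^u(w)$ exists, and
\[
\dist(\hat g^u(z),f(x))\le a_g\tk(g,w)u+\Theta u\le(1+a_g)b\,\tk(f,x)u.
\]
Thus the composition is forward stable.

\emph{Necessity.} Suppose that the condition fails for $a$, and put $b_j=(8M^f)^j$. Call $(k,u,q,z,v)$ a \emph{defect of order $j$} if the following hold.
\begin{itemize}
\item[(D.1)] The output $z$ is $a$-admissible for $h$ at $q$. If $z\ne\bot$, the output $v$ is $3p$-admissible for $g$ at $z$.
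\item[(D.2)] For some $x\in S_k\cap C_u(q)$, the number $\Theta=b_j\tk(f,x)$ satisfies $\Theta u\le1$, and either $z=\bot$, or $v=\bot$, or $\dist(v,f(x))>\Theta u/2$.
\end{itemize}
We claim that there are defects of every order $j\geq1$. Choose $k,x,u$ for which the condition fails with $b=b_j$, and let $q=\fl(x)$. If no $x'$ satisfies (P.1), take $z=v=\bot$. Otherwise choose $x'$ satisfying (P.1), with $\tk(h,x')$ at most twice the infimum over the cell. Some float $z\in B(h(x'),r)$ violates (P.2), and this $z$ is $a$-admissible.

If $\bot$ is $3p$-admissible for $g$ at $z$, take $v=\bot$. Otherwise choose $w\in T_k\cap C_u(z)$ with $3p\,\tk(g,w)u\le1$ and with $\tk(g,w)$ at most twice the infimum over that cell. There is a point $\zeta\in\R^p$ with
\[
\dist(\zeta,g(w))\le\tk(g,w)u,\qquad\dist(\zeta,f(x))>\Theta u.
\]
Indeed, if $\dist(g(w),f(x))>\Theta u$, take $\zeta=g(w)$. If not, then $\tk(g,w)>\Theta$, because $z$ violates (P.2). By \eqref{eq:zero}, the sign component of $g(w)$ has positive dimension. Take two antipodal points at distance $\tk(g,w)u$ from $g(w)$. By the triangle inequality, one of them is at least that far from $f(x)$, and it serves as $\zeta$.

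Put $v=\fl(\zeta)$. By (F1) and $\Theta\ge8p$, we get $\dist(v,g(w))\le3p\,\tk(g,w)u$ and $\dist(v,f(x))>\Theta u/2$. This proves the claim.

A defect of order $j$ has $u\le8^{-j}$, so we can select defects of unbounded orders with distinct values of $u$. Start from any stable algorithms for $g$ and $h$. For each selected defect, redefine $\hat h^u(q)=z$ and, if $z\ne\bot$, $\hat g^u(z)=v$, at the index $k$. Both algorithms remain forward stable by Lemma~\ref{lem:patch}. Any given polynomial in $M^f$ is at most $b_j/2$ for large $j$. By (D.2), it cannot be a stability polynomial for the composition.
\end{proof}

\subsection{The composition theorem}
We now remove floating-point numbers from the criterion. What remains is \eqref{eq:C} with $\rho_\lambda$ in place of the condition number of $g$.

\begin{theorem}\label{th:main}
Let $(g,h)$ be a pair, and consider the following condition. For every polynomial $a$ there is a polynomial $c$ such that, for all $k$ and all $x\in S_k$ with $\tk(f,x)<\infty$, the number $\lambda=a\,\tk(h,x)$ is finite and
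\begin{equation}\tag{R}\label{eq:R}
\rho_\lambda(g,h(x))\,\tk(h,x)\le c\,\tk(f,x).
\end{equation}
This condition implies that the pair is composable. If $h$ has moderate growth, it is equivalent to composability.
\end{theorem}

\begin{proof}
Write $\tk_h=\tk(h,x)$ and $\tk_f=\tk(f,x)$.

\emph{Sufficiency.} We verify the criterion of Theorem~\ref{th:cells} for a given $a$, with $x'=x$. Apply \eqref{eq:R} to the polynomial $4a$. Then $K=2c\tk_f/\tk_h$ is feasible for $\lambda=4a\tk_h$. Choose $b\ge8ac$, so that $\Theta\ge\lambda K$. If $\Theta u\le1$, then $r=a\tk_hu=\lambda u/4$ satisfies $Kr\le\Theta u\le1$. This gives (P.1).

For a float $z\in B(h(x),r)$, take $w$ as in \eqref{eq:feasible}. Then $\dist(w,z)\le u/4$, so $w\in C_u(z)$ by (F2). Moreover $\tk(g,w)\le\lambda K\le\Theta$ and $\dist(g(w),f(x))\le Kr\le\Theta u$. This is (P.2).

\emph{Necessity.} Let $h$ satisfy (A.2) with the polynomial $s$, let $a_h$ be the stability polynomial of some algorithm for $h$, and put $N=M^h$. Given $a$, apply Theorem~\ref{th:cells} to
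\[
a_1=12Ns(a+a_h)
\]
to obtain $b$. We prove \eqref{eq:R} with $c=b$. Fix $x$ with $\Theta=b\tk_f<\infty$.

Let $\Theta u\le1$, and let $x'$ be the point provided for this $u$. By (F1) and (P.1),
\[
\dist(x,x')\le4Nu\le\frac1{s\,\tk(h,x')}.
\]
Hence (A.2) at $x'$ yields
\begin{equation}\label{eq:n1}
\tk_h\le s\,\tk(h,x').
\end{equation}
Together with (P.1), this gives $a_h\tk_hu\le1/12$. So \eqref{eq:two} applies, and
\begin{equation}\label{eq:n2}
\dist(h(x),h(x'))\le2sa_h\tk(h,x')u.
\end{equation}
Since $\Theta\ge8$, the largest permitted $u$ exceeds $1/(2\Theta)$. For that $u$, the bound $a_h\tk_hu\le1/12$ implies $\tk_h\le\Theta$. Thus $\lambda=a\tk_h$ is finite and $K:=\Theta/\tk_h\ge1$. Note that $\Theta\le\lambda K$.

It remains to show that $K$ is feasible. Let $0<r\le1/K$ and $z\in B(h(x),r)$. Choose a power of two $u$ with
\[
4Nu\le r/\lambda<8Nu.
\]
Then $\Theta u\le\lambda Ku\le Kr\le1$. In particular $u\le1/8$, and there is a point $x'$ as above for this $u$. From (F1), \eqref{eq:n1} and \eqref{eq:n2},
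\[
\dist(\fl(z),h(x'))\le2Nu+8Na\tk_hu+2sa_h\tk(h,x')u\le a_1\tk(h,x')u.
\]
By (P.2), there is $w\in T_k\cap C_u(z)$ with
\[
\tk(g,w)\le\Theta\le\lambda K,\qquad\dist(g(w),g(h(x)))\le\Theta u\le Kr.
\]
Finally, $\dist(w,z)\le4Nu\le r/\lambda$ by (F1). These are the three inequalities in \eqref{eq:feasible}.
\end{proof}

\section{Classes of problems for which the criterion simplifies}\label{sec:classes}

To use Theorem~\ref{th:main}, we compare $\rho_\lambda$ with $\tk$. We say that $g$ has a pointwise property \emph{along $h$} if it has that property at every point $h(x)$ with $\kappa(f,x)<\infty$, with a constant bounded by a polynomial in $M^f$.

\subsection{Amenable and analytic functions}

\begin{lemma}\label{lem:amenable}
Let $y\in T_k$ and $\lambda\ge1$.
\begin{enumerate}
\item If $g$ is amenable at $y$ with constant $A$, then $\rho_\lambda(g,y)\le A\tk(g,y)$.
\item If $g$ is amenable with constant $A$ at every point of $T_k$, then $\tk(g,y)\le4A^2\rho_\lambda(g,y)$.
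\item If $g$ is defined and real analytic on a ball around $y$, and $\lambda\ge2$, then $\tk(g,y)\le3\rho_\lambda(g,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:amenable}.
\end{proof}

Inserting these bounds in \eqref{eq:R} gives the composition theorem of \cite{BNV} and its converse.

\begin{corollary}\label{cor:amenable}
A compatible pair in which $g$ is amenable along $h$ is composable. Conversely, a composable pair is compatible if $h$ has moderate growth and $g$ is either amenable or real analytic on open domains $T_k$. In particular, a pair of amenable functions is composable if and only if it is compatible.
\end{corollary}

\subsection{Calm functions}
For many functions, no bound on the condition number near $h(x)$ is needed. Borrowing a term from variational analysis \cite{RW}, we call $g$ \emph{calm at $y$} with constant $A$ if $\tk(g,y)=\infty$, or if (A.1) holds at $y$ and
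\[
\dist(g(z),g(y))\le A\tk(g,y)\dist(z,y)\qquad\text{for all }z\in B_y.
\]
Amenability at $y$ implies calmness at $y$, by (K2). Calmness, however, allows $B_y$ to contain ill-posed points.

Call $g_k$ \emph{$L$-tame} if two properties hold in each sign component. First, $g_k$ is differentiable at almost every interior point of $T_k$. Second, on each segment in $T_k$ parallel to an axis, each coordinate of $g_k$ is piecewise monotone with at most $L$ pieces.

A rational map without poles in $T_k$ is $2D$-tame if its numerators and denominators have degree at most $D\geq 1$. Every semialgebraic map is $L$-tame for some $L$, by cell decomposition and uniform finiteness \cite{vdD}.

\begin{lemma}\label{lem:calm}
If $g_k$ is $L$-tame and calm at $y$ with constant $A$, then $\rho_\lambda(g,y)\le3n^2pLA\,\tk(g,y)$ for all $\lambda\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:calm}.
\end{proof}

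With Theorem~\ref{th:main}, this gives a sufficient condition in which neither function has to be amenable.

\begin{corollary}\label{cor:calm}
A compatible pair is composable if $g$ is calm along $h$ and each $g_k$ is $L$-tame, with $L$ bounded by a polynomial in $M^f$.
\end{corollary}

\subsection{Polynomial maps}
For polynomial maps, amenability along $h$ cannot be weakened.

\begin{lemma}\label{lem:poly}
Suppose that $T_k$ contains the sign component of $y$, and that $g$ is a polynomial map of degree at most $D\ge1$ on it. Let $K$ be feasible for some $\lambda\ge24n^2D^2$, and put $K'=33npD^2K$. Then $\tk(g,\cdot)\le K'$ on $B(y,1/K')$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $(g,h)$ be a pair in which $h$ has moderate growth, each $T_k$ is a union of sign components, and $g_k$ is a polynomial map whose degree is bounded by a polynomial $D$ in $n$. Then the pair is composable if and only if it is compatible and $g$ is amenable along $h$.
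\end{corollary}
\begin{proof}
Sufficiency is part of Corollary~\ref{cor:amenable}. For necessity, use \eqref{eq:R} with $a\ge24n^2D^2$. Let $\tk(f,x)<\infty$ and $y=h(x)$. The number $K=2c\,\tk(f,x)/\tk(h,x)$ is feasible, so Lemma~\ref{lem:poly} applies with
\[
K'=A\,\tk(f,x)/\tk(h,x),\qquad A=66npD^2c.
\]
The bound $\tk(g,y)\le K'$ gives \eqref{eq:C}. By (K1), $K'\le A\tk(g,y)$. Hence $B_y\subseteq B(y,1/K')\subseteq T_k$, and $g$ is amenable at $y$ with constant $A$.
\end{proof}

\subsection{Semialgebraic functions and BSS machines}
A scalable function is \emph{effectively semialgebraic} if a Turing machine computes from $k$ a description of the graph of $\varphi_k$ by polynomial equations and inequalities with rational coefficients. Matrix inversion, the Cholesky factorization and the singular values are examples.

\begin{corollary}\label{cor:decide}
Composability is decidable for pairs with a single index $k$ in which $h$ has moderate growth and both graphs are given as semialgebraic sets over $\mathbb Q$.
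\end{corollary}
\begin{proof}
See Appendix~\ref{app:decide}.
\end{proof}

A pair is \emph{BSS-composable} if every composition of forward stable machines for $g$ and $h$ is forward stable. Every composable pair has this property.

\begin{theorem}\label{th:bss}
Consider pairs in which $g$ and $h$ have forward stable machines.
\begin{enumerate}
\item If $g$ and $h$ are effectively semialgebraic, the pair is BSS-composable if and only if it is composable.
\item Let $g$ be amenable and let $h$ have moderate growth. If the pair is BSS-composable, there is a polynomial $c$ such that, whenever $\kappa(f,x)<\infty$, both $\kappa(g,h(x))$ and $\kappa(h,x)$ are finite and
\begin{equation}\label{eq:weakC}
\kappa(g,h(x))\,\tk(h,x)\le c\,\tk(f,x).
\end{equation}
Consequently, if $1/\kappa(g,h(x))$ is bounded by a polynomial in $M^f$ wherever $h(x)\ne0$, then BSS-composability is equivalent to compatibility.
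\item There is such a pair, with both functions amenable, that is BSS-composable but not compatible.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bss}, which also states our conventions for machines.
\end{proof}

\section{Three borderline examples}\label{sec:examples}

\subsection{A composable pair in which neither function is amenable}\label{ex:one}
Let $h=\arcsin$ on $(0,1)$, and let $g(y)=2+\sqrt[3]{y-1}$ on $(0,\infty)$. Near $x=1$, the number $1/\tk(h,x)$ has order $\sqrt{1-x}$, so $h$ violates (A.1). Near $y=1$, the number $1/\tk(g,y)$ has order $|y-1|^{2/3}$. The ball $B_y$ then contains the ill-posed point $1$, so $g$ violates (A.2).

From $\alpha^2+\alpha\beta+\beta^2\ge\frac34\beta^2$ we get $|g(z)-g(y)|\le4|g'(y)||z-y|$ for $y\ne1$. If $r=\dist(z,y)\le1/(16\tk(g,y))$, it follows that $|g(z)/g(y)-1|\le8\kappa(g,y)r\le1/2$. Hence $g$ is calm with constant $16$. It is also $1$-tame.

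For both functions, rounding the exact value at the rounded input is forward stable. For $g$ this follows from calmness. For $h$ it follows from the bound $|\arcsin x'-\arcsin x|\le2|x'-x|/\sqrt{1-x}$, valid for $0<x'\le1$.

With $y=h(x)$, we have $\kappa(h,x)=\tan(y)/y\ge1$ and $\kappa(f,x)=\kappa(g,y)\kappa(h,x)$. If $y\le1$, then $\kappa(h,x)\le2$. If $y>1$, then $\kappa(g,y)\ge1/9$. In both cases \eqref{eq:C} holds with $c=20$. By Corollary~\ref{cor:calm}, the pair is composable.

\subsection{A compatible pair that is not composable}
Let $h$ be the identity on $(0,\infty)^2$, and let $g(y)=1+y_2(y_1-1)^2$ on the same set. Then \eqref{eq:C} is trivial.

Rounding $g(\fl(y))$ is forward stable. To see this, put $d=y_1-1$ and $\hat d=\fl(y_1)-1$. Since $1$ is a float, $|\hat d-d|\le\min(|d|,uy_1)$, so $|\hat d^2-d^2|\le3|d|y_1u$. Rounding $y_1$ therefore changes $g$ by a relative amount of at most $\frac32\kappa(g,y)u$. Rounding $y_2$ and rounding the result each contribute at most $u$.

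However, $\kappa(g,(1,y_2))=0$, whereas $\kappa(g,(1+y_2^{-1/2},y_2))\ge y_2^{1/2}$. So (A.2) fails as $y_2\to\infty$, and the pair is not composable by Corollary~\ref{cor:poly}. Concretely, a stable algorithm for the identity may turn $(1,y_2)$ into $(1+2u,y_2)$. The result is then about $1+4y_2u^2$ instead of $1$.

\subsection{A composable pair that is not compatible}
Let $h(x)=2+\sqrt[3]{x-1}$ on $(0,\infty)$, and let $g=1$ on $\R$. Then $\tk(f,\cdot)=1$ and $\tk(h,\cdot)$ is unbounded, so both \eqref{eq:C} and \eqref{eq:R} fail.

We have $\tk(h,x)\le2+|x-1|^{-2/3}$. By (F2), the cell of any $x>0$ contains a point $x'$ with $|x'-1|\ge u/8$, and there $\tk(h,x')u\le2u+4u^{1/3}$. Thus (P.1) holds for all small $u$, uniformly in $x$, and (P.2) holds with $w=z$. The pair is composable by Theorem~\ref{th:cells}. Moderate growth therefore cannot be omitted from the converse in Theorem~\ref{th:main}.

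\section{Conclusions}\label{sec:concl}
We characterized the pairs for which forward stability of the parts guarantees forward stability of the whole. When $h$ has moderate growth, amenability of $g$ and compatibility merge into the single condition \eqref{eq:R}. Compatibility is then necessary for amenable or analytic $g$. Amenability along $h$ is necessary for polynomial $g$ of polynomially bounded degree, but calmness suffices for tame $g$. We have not addressed mixed or backward stability, or compositions whose number of factors grows with the dimension.

\appendix
\section{Proofs of the technical results}

In the first three proofs we write $\kappa=\kappa(g,y)$ and $\tk=\tk(g,y)$. We assume $y\ne0$, since $\rho_\lambda(g,0)=\tk(g,0)=1$.

\subsection{Proof of Lemma \ref{lem:amenable}}\label{app:amenable}
(1) If $\tk<\infty$, then $K=A\tk$ is feasible with $w=z$, by (A.1), (A.2) and (K2).

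(2) Let $K$ be feasible. Use \eqref{eq:feasible} with $z=y$ and $r=1/(AK)$. Then $\dist(w,y)\le1/(A\tk(g,w))$, and (A.2) at $w$ gives $\tk\le A\lambda K<\infty$. This settles the case $\lambda\le4A$.

Now let $\lambda>4A$. By (K2), $g$ is $A\tk$-Lipschitz near $y$. For $z\neq y$ close to $y$, put $r=\dist(y,z)$ and take $w$ from \eqref{eq:feasible}. Then
\[
\dist(g(z),g(y))\le A\tk r/\lambda+Kr\le(\tk/4+K)r.
\]
Hence $\tk-1\le\tk/4+K$, and so $\tk\le8K/3$.

(3) Suppose first that a coordinate $g_i$ vanishes at $y$ but not identically near $y$. Every $w$ with $\dist(g(w),g(y))<\infty$ is a zero of $g_i$. If $w$ is close to $y$, the identity theorem shows that $g_i$ does not vanish identically near $w$, so $\kappa(g,w)=\infty$. Thus no $K$ is feasible, and $\rho_\lambda(g,y)=\infty$.

Otherwise (K3) applies. Let $K$ be feasible, and let $z$ lie at distance $r$ from $y$ in a direction in which the logarithmic Jacobian attains its norm. As $r\to0$, the point $w$ of \eqref{eq:feasible} satisfies
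\[
Kr\ge\dist(g(w),g(y))\ge\kappa r-\kappa r/\lambda-o(r).
\]
Therefore $\kappa\le2K$ and $\tk\le3K$.\qed

\subsection{Proof of Lemma \ref{lem:calm}}\label{app:calm}
We may assume $\tk<\infty$. Let $K=3n^2pLA\tk$, $0<r\le1/K$ and $z\in B(y,r)$. In logarithmic coordinates, let $Q$ be the cube with center $z$ and side $\ell=2r/(\lambda\sqrt n)$. Then
\[
Q\subseteq B(z,r/\lambda)\subseteq B(y,2r)\subseteq B_y.
\]
Every $w\in Q$ has $\dist(g(w),g(y))\le2A\tk r$, so it satisfies the first and third inequalities in \eqref{eq:feasible}.

Let $G$ be $g|_Q$ in logarithmic coordinates. Each $G_j$ has oscillation at most $4A\tk r$. On each segment in $Q$ parallel to the $i$th axis it has at most $L$ monotone pieces, so $\int|\partial_iG_j|\le4LA\tk r$ along that segment. By Fubini's theorem, the mean of $\sum_{i,j}|\partial_iG_j|$ over $Q$ is at most
\[
4npLA\tk r/\ell=2n^{3/2}pLA\tk\lambda.
\]
At some interior point $w$ where $G$ is differentiable, the sum does not exceed this bound. By (K3), $\tk(g,w)\le\lambda K$.\qed

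\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}
Put $r=1/(8K)$, $\delta=r/(2\sqrt n)$ and $\epsilon=3r/\lambda$, so that $\epsilon\le\delta/(4nD^2)$. Parametrize the points near $y$ by $z(\xi)_i=y_i(1+\xi_i)$, with one variable for each nonzero $y_i$. On the cube $Q=\{\|\xi\|_\infty\le\delta\}$ we have $z(\xi)\in B(y,r)$.

Let $P$ be a polynomial of degree at most $D$, and let $|P|$ attain its maximum $\|P\|$ on $Q$ at $\xi^*$. Markov's inequality \cite{BE}, applied in each variable, states that $|\partial_iP|\le D^2\|P\|/\delta$ on $Q$.

Choose $\xi$ with $\|\xi\|_\infty\le\delta-\epsilon$ and $\|\xi-\xi^*\|_\infty\le\epsilon$. Let $w=z(\xi')$ be the point that \eqref{eq:feasible} provides for $z(\xi)$. Then $\|\xi'-\xi\|_\infty\le(1+\delta)(e^{r/\lambda}-1)\le\epsilon$. Thus $\xi'\in Q$, and
\[
|P(\xi^*)-P(\xi')|\le2\epsilon nD^2\|P\|/\delta\le\|P\|/2.
\]
We conclude that $\|P\|\le2|P(\xi')|$ for a point $w=z(\xi')$ with $\dist(g(w),g(y))\le1/8$.

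If $g_j(y)=0$, apply this to $P=g_j\circ z$. Then $P(\xi')=0$, so $g_j$ vanishes on $z(Q)$. If $g_j(y)\ne0$, apply it to $P=(g_j\circ z)/g_j(y)-1$. Then $|P(\xi')|\le1/4$, so $\|P\|\le1/2$. Hence $g$ maps $z(Q)$ into one sign component, and the entries of its logarithmic Jacobian satisfy
\[
\left|\frac{(1+\xi_i)\,\partial_iP}{1+P}\right|\le\frac{2D^2}{\delta}=32\sqrt n\,D^2K.
\]
By (K3), $\tk(g,\cdot)\le1+32n\sqrt p\,D^2K\le K'$ in the interior of $z(Q)$. This interior contains $B(y,1/K')$, because $2/K'<\delta$.\qed

\subsection{Proof of Corollary \ref{cor:decide}}\label{app:decide}
For $x,y$ in the same sign component, put
\[
d^*(x,y)=\Bigl(\sum_{x_i\ne0}\frac{(x_i-y_i)^2}{x_iy_i}\Bigr)^{1/2},
\]
and put $d^*=\infty$ otherwise. Each summand equals $4\sinh^2(\frac12\log(x_i/y_i))$. Hence $\dist\le d^*$, and $d^*\le2\dist$ when $\dist\le1$. Also $d^*/\dist\to1$ as $\dist\to0$. Replacing $\dist$ by $d^*$ therefore leaves $\kappa$ unchanged. Since $d^*$ is semialgebraic, the condition numbers of $g,h,f$ are first-order definable over the reals from the two graphs.

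If $K$ is feasible at resolution $2\lambda$ for one of $\dist$ and $d^*$, the same inequalities show that $2K$ is feasible at resolution $\lambda$ for the other. So the condition of Theorem~\ref{th:main} is unchanged when $d^*$ is used. For a single index $k$, the polynomials $a$ and $c$ are just numbers, and the condition is a first-order sentence over the reals with rational coefficients. Such sentences are decidable by Tarski's theorem \cite{Tarski}.\qed

\section{Realization by BSS machines}\label{app:bss}

As in \cite[Appendix~B]{BNV}, a machine knows $t$, computes exactly with integers, and has finitely many real constants, which are rounded to $\F_u$. The index $k$ is part of its input. We assume that arithmetic operations are correctly rounded, with a computable rule for ties.

Doubling, halving, and appending or removing a binary digit are then exact. So a machine can convert between floats and pairs of integers, and it can run any Turing computation on its input and rounded constants. It realizes $\bot$ by looping forever.

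We use the standard device of storing advice in a real constant; compare \cite{Koiran}. Encode a binary sequence $(\sigma_i)_{i\geq1}$ as $\gamma=\sum_i(1+\sigma_i)4^{-i}$. Two sequences that first differ at place $i$ give numbers at least $\frac23 4^{-i}$ apart. Since $|\fl(\gamma)-\gamma|\le u$, a machine can recover $\sigma_i$ for all $i\le t/2-1$.

\subsection{Proof of Theorem \ref{th:bss}(1)}
Suppose that the pair is not composable, and take $a$ as in the necessity proof of Theorem~\ref{th:cells}. Modify the definition of a defect by using $d^*$ in place of $\dist$, and $2a$ and $6p$ in place of $a$ and $3p$. In the defects constructed in that proof, the distances that occur in (D.1) are at most $1$. They are therefore modified defects as well.

A modified defect consists of rational data, and cells are boxes with rational endpoints. By Tarski's theorem, it is decidable whether a tuple is a modified defect of order $j$. A defect of higher order is also one of order $j$, so those of order $j$ occur with arbitrarily large $t$. Exhaustive search now yields a computable sequence of modified defects of orders $1,2,\dots$ with precisions $t_1<t_2<\cdots$.

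Alter stable machines for $g$ and $h$ as follows. At precision $t$, generate the sequence until $t_j\ge t$. If $t_j=t$ and the input matches the $j$th defect, return the output it prescribes. Otherwise run the original machine. Since $\dist\le d^*$, Lemma~\ref{lem:patch} shows that both machines are forward stable. At the $j$th defect, their composition has no output or has error greater than $\Theta u/4$. It is therefore not forward stable.\qed

\subsection{Proof of Theorem \ref{th:bss}(2)}
Let $A$ be the amenability polynomial of $g$, and let $h$ satisfy (A.2) with $s$. Fix stable machines with polynomials $a_g$ and $a_h$. For $x$ with $\tk_f=\tk(f,x)<\infty$, write $y=h(x)$, $\kappa_g=\kappa(g,y)$, $\tk_g=1+\kappa_g$ and $\tk_h=\tk(h,x)$.

We use the following consequence of (A.2), and its analogue for $g$. If $\tk_h<\infty$ and $x'\in S_k$, then
\begin{equation}\label{eq:rev}
\dist(x,x')\le1/(s\tk_h)\ \Longrightarrow\ \tk_h\le s\,\tk(h,x').
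\end{equation}
Indeed, either $\tk(h,x')\ge\tk_h$, or (A.2) applies at $x'$.

\emph{Infinite condition numbers.} Store $x$ and $y$ as constants. If $\tk_h=\infty$, then (A.2) and (F1) show that $\bot$ is $4ms$-admissible for $h$ at $\fl(x)$, for every $u$. So a stable machine may return nothing at $x$, which contradicts BSS-composability.

If $\tk_h<\infty=\tk_g$, then likewise a stable machine for $g$ may return nothing at $\fl(y)$. For small $u$, every $x'\in S_k\cap C_u(x)$ satisfies $\dist(h(x'),y)\le4m\tk_hu$ and $\tk_h\le s\tk(h,x')$. Thus $\fl(y)$ is $6M^hs$-admissible for $h$ at $\fl(x)$. Using this output, we again obtain a composition that returns nothing at $x$ for all small $u$. Hence $\tk_g$ and $\tk_h$ are finite.

\emph{Shifts.} For $v\in\F_u^d$ and $\eta\in\mathbb Z^d$, define the \emph{shift} $v[\eta]$ by $v[\eta]_i=\fl(v_i(1+\eta_iu))$. It has two properties.
\begin{itemize}
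\item[(S1)] If $\|\eta\|_\infty u\le1/2$, then $\dist(v,v[\eta])\le2d(\|\eta\|_\infty+1)u$.
\item[(S2)] If $R\ge1$ and $\dist(v,z)\le Ru\le1/2$, then $\dist(v[\eta],z)\le4du$ for some $\eta$ with $\|\eta\|_\infty\le3R$.
\end{itemize}
For (S2), let $\eta_i$ be an integer nearest to $(z_i/v_i-1)/u$, or $0$ if $v_i=0$.

In the sign component of $x$, fix a box $Q\subseteq B(x,1/(2s\tk_h))$ that has rational vertices and is a neighborhood of $x$. Let $e$ be a polynomial in $M^h$. Suppose that, at the index $k$ and one sufficiently small $u$, we shift the outputs of $\hat h$ on all floats in $Q$ by a fixed $\eta$ with $\|\eta\|_\infty\le e\tk_h$. By \eqref{eq:rev} and (S1), the stability polynomial increases by at most $2n(e+1)s$, which does not depend on $x$. The same holds for $\hat g$ on a box around $y$, with shifts bounded by $\tk_g$ times a polynomial in $M^g$.

\emph{Producing a large error.} Suppose that \eqref{eq:weakC} fails for every $c$. Then for every $j$ there are $k$ and $x$ with $\kappa_g\tk_h>b_j\tk_f$, where $b_j=(8M^f)^j$. Put $E=A(4n+a_g)$. We show that, for arbitrarily small values of $u$, one shift of the above kind makes the error of the composition at $x$ at least $\kappa_g\tk_hu/(4E)$.

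Assume first that $\kappa_g\tk_h\ge4E\tk_g$. There are points $z$ with $r=\dist(y,z)>0$ arbitrarily small and $\dist(g(z),g(y))\ge\kappa_gr/2$. Choose $u$ with $\tk_hu\le r<2\tk_hu$. By (S2) with $R=(a_h+2)\tk_h$, we can shift $\hat h^u(x)$ to a float $z'$ within $4nu$ of $z$. For small $u$, amenability of $g$ and stability of $\hat g$ give $\dist(\hat g^u(z'),g(z))\le E\tk_gu$. The error of the composition is therefore at least
\[
\kappa_g\tk_hu/2-E\tk_gu\ge\kappa_g\tk_hu/4.
\]

Assume next that $\kappa_g\tk_h<4E\tk_g$. For small $u$, the float $\hat h^u(x)$ lies in the box around $y$, and $v=\hat g^u(\hat h^u(x))$ is at finite distance from $g(y)$. By \eqref{eq:zero}, $v\ne0$. Put $R=(4p+1)\tk_g$. Of two antipodal points at distance $Ru$ from $v$, one is at least $Ru$ away from $f(x)$. Shift $\hat g$ towards it using (S2). The error becomes at least $Ru-4pu\ge\tk_gu>\kappa_g\tk_hu/(4E)$.

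\emph{Storing the shifts.} The $j$th shift is described by the choice of machine, the index $k$, the box, the vector $\eta$ and the precision $t_j$. Its description has length $O(\log t_j)$ plus a term that depends only on $j$. We can therefore choose $t_1<t_2<\cdots$ so that $b_j\tk_f2^{-t_j}\le1$ and the first $j$ descriptions, in a self-delimiting code, occupy at most $t_j/2-1$ bits in total.

Store all the descriptions in one constant. At precision $t$, each machine decodes those that are available and applies the one that concerns it and has $t_j=t$, if there is one. Both machines are forward stable. For every $j$, their composition has an error greater than $b_j\tk_fu/(4E)$, so it is not forward stable. This contradiction proves \eqref{eq:weakC}.

Finally, $\tk_g=(1+1/\kappa_g)\kappa_g$. A polynomial bound on $1/\kappa_g$ thus turns \eqref{eq:weakC} into \eqref{eq:C} where $h(x)\ne0$. Where $h(x)=0$ and $\tk_f<\infty$, we have $\tk_g=1$, and $\tk_h=1$ by \eqref{eq:zero}. The reverse implication is Corollary~\ref{cor:amenable}.\qed

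\subsection{Proof of Theorem \ref{th:bss}(3)}
We first construct a set $I=\{k_1<k_2<\cdots\}$ of positive integers by diagonalization. A \emph{configuration} consists of a program, a precision $t$, and values in $\F_u$ for the constants of the program. Its \emph{failure set} $W$ is the set of $k$ such that, with index $k$, it fails to return an element of $\F_u^2$ on some positive input in $\F_u$.

Enumerate the programs and put $k_0=0$. At stage $j$, consider the finitely many configurations that use one of the first $j$ programs, have $t\le j$, and have all nonzero constants in $[2^{-j},2^j]$ in absolute value. From each of their infinite failure sets, select an element greater than $k_{j-1}$. Let $k_j$ exceed $k_{j-1}$, the selected elements, and all elements of their finite failure sets. Then every configuration considered at stage $j$ satisfies
\begin{equation}\label{eq:diag}
k_j\notin W\qquad\text{or}\qquad W\not\subseteq I.
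\end{equation}

Put $\nu_{k_j}=j$, put $\nu_k=1$ for $k\notin I$, and let $\epsilon_k=16^{-k}$. Define $g_k=1$ on $\R^2$ and, for $x>0$,
\[
h_k(x)=\bigl(e^{\epsilon_k\cos\theta},e^{\epsilon_k\sin\theta}\bigr),\qquad\theta=\nu_k\log(x)/\epsilon_k.
\]
Then $\kappa(h_k,x)=\nu_k$, so both functions are amenable. They are not compatible, because $M^f=1$, $\tk(f,\cdot)=1$, and $\nu_k$ is unbounded.

The function $g$ clearly has a forward stable machine, and so does $h$. If $t\le4k$, that machine returns $(1,1)$, with error $\epsilon_k\le u$. Otherwise it reads $I\cap[1,k]$ from a constant, determines $\nu_k$, evaluates $h_k(\fl(x))$ to relative accuracy $u$, and rounds.

Now let $\hat h$ be any machine that is forward stable for $h$, with constant $a$. Let $W_t$ be its failure set at precision $t$, and assume $2au\le1$. Then $W_t\subseteq I$. There is $j_0$, independent of $t$, such that $k_j\notin W_t$ for all $j\ge j_0$. For $t\le j$ this follows from \eqref{eq:diag}, and for $t>j$ it follows from $a(1+j)u\le1$.

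If moreover $a(1+j_0)u\le1$, then $k_j\notin W_t$ for $j<j_0$ as well. So $W_t$ is empty for all large $t$, and $\hat h^u$ always produces an output. Every forward stable algorithm for $g$ maps this output to within a constant multiple of $u$ of the exact value $1$. Hence the pair is BSS-composable.\qed

\end{document}
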